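# Local attraction of mean field models for work stealing and LCFS load balancing with arbitrary finite-variance job sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

The fixed point of a mean field model predicts the performance of a large system only if the dynamics return to it after a disturbance. For JSQ(d) with fixed $d$ and for randomized work stealing, the existing proofs that cover all loads rely on monotonicity. They need job sizes that are hyperexponential or have a decreasing hazard rate.

We prove local attraction without any condition on the shape of the job size distribution in two settings: pull and push strategies with FCFS servers, and JSQ(d) and batch sampling with preemptive LCFS servers. For every job size distribution with finite variance and every load below one, the fixed point is stable and attracts a total variation neighborhood. For JSQ(d) and the pull and push strategies we also show that $N$ servers, started independently in such a neighborhood, are asymptotically independent and distributed according to the fixed point at all times $t_N\to\infty$ up to $e^{\kappa N}$. We do not prove global attraction or convergence of the stationary measures.

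The proofs use no partial order on the mean field states. They express the linearized dynamics through busy period transforms and show that suitable combinations of these transforms have a positive real part.

## 1 Introduction

Mean field models describe a large system of interacting servers by a single server whose transition rates depend on its own law. Two standard examples are the JSQ(d) policy, which sends each job to the shortest of $d$ sampled queues [14, 21], and the pull and push strategies, which move waiting jobs to idle servers by random probing [13]. Their fixed points can be computed for general job sizes [3, 20] and are routinely used as performance predictions.

Such a prediction needs a stability result. If the fixed point is unstable, random fluctuations drive a large system away from it, and this does happen for natural load balancing rules [17]. Convergence over finite time scales [2] and the characterization of the fixed point [1] do not exclude it.

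For JSQ(d) and the pull and push strategies, the known results that cover all loads use monotonicity. Bramson, Lu and Prabhakar [4] treat JSQ(d) with first-come-first-served (FCFS) servers and a decreasing hazard rate. For other disciplines, or other job sizes with finite variance, they need a small load. Van Houdt [19] uses a Coxian representation to prove global attraction for a class of FCFS models with hyperexponential job sizes. His examples are JSQ(d), batch sampling and the pull and push strategies, and he asks whether the FCFS assumption can be relaxed. Processor sharing with hyperexponential job sizes of order two is studied in [12]. For the pull and push strategies, [20] validates the fixed point by simulation for other phase-type job sizes and leaves a proof open.

In this paper we show that each of the three examples of [19] is locally attracting for every job size distribution with finite variance and at every load below one. For the pull and push strategies this holds under FCFS. For JSQ(d) and batch sampling it holds under preemptive last-come-first-served (LCFS), where the queue length distribution at the fixed point is insensitive to the job sizes [3]. Erlang, uniform, lognormal and deterministic job sizes are all included. To our knowledge no stability result covering all loads was available for any of these distributions. We also show that the fixed point is reached from an empty system if the load is raised gradually. For JSQ(d) and the pull and push strategies, it describes a finite system started nearby for a time that is exponential in the number of servers.

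Two observations drive the proofs.

- Under LCFS, the job size distribution changes the linearized equations only by one scalar factor per queue position. Each factor has real part at least $1/2$, whatever the distribution.
- For the pull and push strategies, the characteristic equation can be written in terms of an auxiliary queue in which the job in service can also be removed. This queue is monotone for every job size distribution.

In both cases we conclude with a positive realness argument of the kind used in feedback theory [5].

Our results are local, so they do not identify the limit of the stationary measures. That limit is known for general job sizes under workload-based policies [4, 16] and under Join-Idle-Queue at loads below $1/2$ [8]. The preprint [7] states a stationary result for JSQ(d) with general job sizes. Later work continues to treat that question as open [12, 18], and we do not use it.

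The remainder is organized as follows. Section 2 contains two inequalities for transforms. Sections 3 and 4 introduce the mean field model and the examples, and Section 5 states the results. The linearized dynamics are defined in Section 6 and analyzed for the examples in Section 7, which is the core of the paper. Sections 8 and 9 prove the two theorems, and Section 10 concludes.

## 2 Transform inequalities

Throughout, $F$ is a job size distribution on $(0,\infty)$ with mean one and finite variance. Its Laplace-Stieltjes transform (LST) is $\hat F$. The excess distribution $F_e$ has density $1-F$ and LST $\hat F_e(s)=(1-\hat F(s))/s$. We write $\mathbb C_+=\{s:\operatorname{Re}s\ge0\}$.

The first lemma is an instance of Julia's lemma from complex analysis. We give a direct proof.

**Lemma 1.** *If $\eta\in\mathbb C_+$ and $\hat F(\eta)\neq1$, then*
$$\Theta(\eta)=\frac1{1-\hat F(\eta)}-\frac1\eta\qquad\text{satisfies}\qquad \operatorname{Re}\Theta(\eta)\ge\frac12 .$$

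*Proof.* With $\alpha=\operatorname{Re}\eta$ we have
$$\operatorname{Re}\Theta(\eta)-\frac12=\frac{1-|\hat F(\eta)|^2-2\alpha|\hat F_e(\eta)|^2}{2|1-\hat F(\eta)|^2}.$$
The Cauchy-Schwarz inequality, applied to $F_e$ and then to $F$, gives
$$2\alpha|\hat F_e(\eta)|^2\le2\alpha\hat F_e(2\alpha)=1-\hat F(2\alpha)\le1-|\hat F(\eta)|^2.\qquad\square$$

**Lemma 2.** *Let $Y>0$ have LST $\psi$, let $\omega>0$ and put $\Psi=(1-\psi(i\omega))/(i\omega)$. If the law of $Y$ has an absolutely continuous component, then $\operatorname{Im}\Psi<0$. If $Y$ has a non-increasing density, then also $\operatorname{Re}\Psi\ge0$.*

*Proof.* We have $\omega\Psi=E[\sin\omega Y]-iE[1-\cos\omega Y]$, which gives the first claim. A non-increasing density is a mixture of uniform densities on intervals $[0,b]$. For each of these, $E[\sin\omega Y]=(1-\cos\omega b)/(\omega b)\ge0$. $\square$

## 3 The form of the mean field model

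A server has a state $x\in\mathcal X$ and holds $n(x)$ jobs. The idle state is $\emptyset$, and buffers are infinite. For a finite complex measure $\mu$ on $\mathcal X$, let $\|\mu\|$ be its total variation norm and let
$$\mathcal H\mu=(\mu(n\ge\ell))_{\ell\ge1}.$$
This vector belongs to the space $c_0$ of sequences tending to zero, with supremum norm $|\cdot|$, and $|\mathcal H\mu|\le\|\mu\|$. Let $\Omega=\{h\in c_0:1\ge h_1\ge h_2\ge\cdots\}$, with the convention $h_0=1$. The letter $C$ denotes constants that depend only on the model and may change from line to line.

An *environment* is a measurable function $h:[0,\infty)\to\Omega$. Its entry $h_\ell(t)$ represents the fraction of servers with at least $\ell$ jobs. A server in environment $h$ is a Markov process whose generator at time $t$ is
$$L^0+\sum_k a_k(h(t))A_k,\qquad A_kU(x)=1[x\in\mathcal X_k]\,\big(E[U(x')]-U(x)\big).$$
Here $L^0$ contains the dynamics that do not involve other servers. The sets $\mathcal X_k$ are disjoint, and $x'$ is the state reached from $x\in\mathcal X_k$ by a jump of type $k$. Each rate $a_k$ is a polynomial in at most two entries of $h$. The rates and their first two derivatives are bounded on $\Omega$, uniformly in $k$.

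Let $P^h_{u,t}$ be the transition kernel from time $u$ to time $t$. Coupling two servers until their first differing jump shows that, for any probability measure $\mu$,
$$\|\mu P^h_{u,t}-\mu P^{\tilde h}_{u,t}\|\le C\int_u^t|h(v)-\tilde h(v)|\,dv.\tag{1}$$
The *mean field trajectory* starting in $\mu_0$ is the solution of
$$\mu_t=\mu_0P^h_{0,t},\qquad h(t)=\mathcal H\mu_t .$$
It exists and is unique by (1) and Picard iteration. The function $h$ is right-continuous because the queue length process is.

A *fixed point* is a law $\pi$ whose trajectory is constant. We put $h^*=\mathcal H\pi$ and write $L$ and $P_t$ for the generator and the semigroup in the constant environment $h^*$.

## 4 Examples

In both examples jobs arrive at rate $\lambda\in(0,1)$ per server.

### 4.1 JSQ(d) and JSQ(K,d) with LCFS servers

A new job preempts the job in service, which later resumes where it stopped. The state is the list $x=(x_1,\dots,x_n)$ of remaining sizes, and $x_n$ decreases at unit rate. For $\ell\ge0$, the jump $A_\ell$ appends a job with size distribution $F$ when $n(x)=\ell$. Its rate is the divided difference
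$$a_\ell(h)=\lambda\,\frac{\phi(h_\ell)-\phi(h_{\ell+1})}{h_\ell-h_{\ell+1}}.\tag{2}$$
We allow any polynomial $\phi$ that is strictly convex on $[0,1]$ with $\phi(0)=\phi'(0)=0$ and $\phi(1)=1$.

JSQ(d) with $d\ge2$ corresponds to $\phi(z)=z^d$. Under batch sampling JSQ(K,d), a batch of $K<d$ jobs is spread over the $K$ shortest of $d$ sampled queues. This corresponds to
$$\phi(z)=\frac1K\sum_{j=0}^{K-1}(K-j)\binom dj z^{d-j}(1-z)^j,$$
whose derivatives are computed in [19, Section 7.3].

Define $h^*_{\ell+1}=\lambda\phi(h^*_\ell)$, $p^*_\ell=h^*_\ell-h^*_{\ell+1}$ and $\lambda_\ell=a_\ell(h^*)$. Then $\lambda_\ell p^*_\ell=p^*_{\ell+1}$, and $\lambda_\ell$ decreases to zero. Let $\pi$ be the law under which $n(x)=\ell$ with probability $p^*_\ell$ and, given $n(x)$, the remaining sizes are independent with law $F_e$. By the product form of the LCFS queue [11, Chapter 3], $\pi$ is a fixed point; see also [3]. For JSQ(d) this gives $h^*_\ell=\lambda^{(d^\ell-1)/(d-1)}$ for every $F$.

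### 4.2 Pull and push strategies with FCFS servers

Each server has its own Poisson arrivals. Under the pull strategy, an idle server probes a random server at rate $r>0$ and takes a waiting job if there is one. Under the push strategy, servers with waiting jobs probe at rate $r$ for an idle server. The two strategies give the same model [13, 20].

The state is $\emptyset$ or a pair consisting of the queue length and the remaining size of the job in service. A size is drawn when its job starts service. The operator $L^0$ describes service and local arrivals. The jump $A_1$ starts a job at an idle server and has rate $a_1(h)=rh_2$. The jump $A_2$ removes a waiting job when $n(x)\ge2$ and has rate $a_2(h)=r(1-h_1)$.

We construct the fixed point as in [20]. Consider the queue with removal rate $\gamma=r(1-\lambda)$, arrival rate $\lambda$ when busy, and arrival rate $\lambda+c$ when idle. Choose $c$ so that its stationary law $\pi$ has $\pi(\emptyset)=1-\lambda$. Jobs enter at rate $\lambda+c(1-\lambda)$ and leave at rate $\lambda+\gamma h^*_2$. Hence $c=rh^*_2$, and $\pi$ is a fixed point.

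## 5 Local attraction

**Theorem 1 (Local attraction).** *Consider the model of Section 4.1 or 4.2, with any $\lambda\in(0,1)$ and any job size distribution with mean one and finite variance. There exist $\varepsilon>0$ and $C<\infty$ such that every mean field trajectory with $\|\mu_0-\pi\|\le\varepsilon$ satisfies*
$$\sup_{t\ge0}\|\mu_t-\pi\|\le C\|\mu_0-\pi\|\qquad\text{and}\qquad\lim_{t\to\infty}\|\mu_t-\pi\|=0 .$$

The constants depend on the policy, on $\lambda$ and on $F$. No moment condition is imposed on $\mu_0$. Because the theorem holds at every load, the fixed point can be reached from an empty system.

**Corollary 1.** *In the setting of Theorem 1, the arrival rate can be raised from $0$ to $\lambda$ in finitely many steps in such a way that the trajectory starting in $\delta_\emptyset$ converges to $\pi$.*

We next consider $N$ servers with Poisson arrivals of total rate $\lambda N$. Servers are sampled uniformly with replacement, and ties are broken at random. Let $X_i^N(t)$ be the state of server $i$.

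**Theorem 2 (Exponentially long validity).** *Consider JSQ(d) with $d\ge2$ and LCFS servers, or the pull or push strategy with FCFS servers, with $\lambda$ and $F$ as in Theorem 1. There exist $\varepsilon,\kappa>0$ with the following property. Suppose the initial states are independent with a common law $\mu_0$ such that $\|\mu_0-\pi\|\le\varepsilon$. Then, for every fixed $k$ and every sequence $t_N\to\infty$ with $t_N\le e^{\kappa N}$, the law of $(X^N_1(t_N),\dots,X^N_k(t_N))$ converges to $\pi^{\otimes k}$ in total variation.*

## 6 Busy periods and linear response

Call an environment *admissible* if $|h(t)-h^*|\le\varepsilon_0$ for all $t$. In Section 4.1 we put $\bar\lambda_\ell=\lambda_\ell+1/2$ and choose $\varepsilon_0$ so that $a_\ell(h(t))\le\bar\lambda_\ell$ for admissible $h$. In Section 4.2 we put $\bar\lambda_\ell=\lambda$ and $\varepsilon_0=1$. In both cases $\bar\lambda_\ell$ is non-increasing with a limit below one.

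Consider a random tree of jobs with independent sizes of law $F$. The root forms generation $1$, and a job in generation $\ell$ has children at Poisson rate $\bar\lambda_\ell$ during its service. Let the *weight* $Z$ of the tree be its number of jobs plus their total size. The tree is subcritical after finitely many generations and $F$ has finite variance, so $E[Z^2]<\infty$.

In an admissible environment a busy period is obtained by pruning such a tree. In Section 4.1 we thin the children. In Section 4.2 a removal deletes a waiting job together with its descendants. Let $T$ be the time until the server is first idle, and let $m(x)$ be $n(x)$ plus the remaining sizes recorded in $x$. The following facts hold in every admissible environment.

**(B1)** Busy periods start at a rate bounded by a constant $\Lambda$, and each is a pruned copy of an independent tree.

**(B2)** From state $x$, the rest of the busy period is a pruned copy of a forest whose weight $Z_x$ has mean at most $Cm(x)$. In particular, $P_x(T>\tau)\le Cm(x)/\tau$.

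**(B3)** Suppose the server is idle at some given time before $u$, or has law $\pi$ at time $0$. Then it is busy throughout $[u,u+\tau]$ with probability at most
$$\zeta(\tau)=\Lambda\int_\tau^\infty P(Z>v)\,dv .$$

Fact (B3) follows from (B1) by integrating over the start of the busy period. A server with law $\pi$ at time $0$ is viewed as having run in environment $h^*$ on $(-\infty,0)$. The function $\zeta$ is integrable because $E[Z^2]<\infty$.

**Lemma 3.** *There is a random variable $\xi$ with finite mean such that, for every admissible $h$ and all $x,u,\tau$,*
$$\|\delta_xP^h_{u,u+\tau}-\delta_\emptyset P^h_{u,u+\tau}\|\le2P_x(T>\tau/2)+2P(\xi>\tau/2).$$

*Proof.* Choose $M$ with $\zeta(M)\le1/2$. By (B1) and (B3), a server that is idle at some time is idle at any given later time with probability at least $p_0=e^{-\Lambda M}/2$.

Run the two servers independently, and let $\sigma_0=u+T$ be the first idle time of the one started in $x$. Let $\sigma_1\ge\sigma_0$ be the first time at which the other server is idle, let $\sigma_2\ge\sigma_1$ be the first time at which the first server is idle, and so on. The server that determines $\sigma_{j+1}$ was idle at $\sigma_{j-1}$, where $\sigma_{-1}=u$, and has not been inspected since. Therefore
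$$P(\sigma_{j+1}-\sigma_j>v\mid\sigma_0,\dots,\sigma_j)\le\min(1-p_0,\zeta(v)),\qquad v\ge0 .$$
When an increment is zero, both servers are idle and can be merged. The time from $\sigma_0$ until this happens is stochastically dominated by a sum $\xi$ of independent variables with the above tail, stopped at the first zero. Its mean is at most $p_0^{-1}\int_0^\infty\zeta$. $\square$

Write $\mu^h_t=\pi P^h_{0,t}$. Put $q(x,\tau)=\|\delta_xA_kP_\tau\|$ for $x\in\mathcal X_k$, and $q(x,\tau)=0$ if $x$ lies in no $\mathcal X_k$. Note that $q\le2$.

**Lemma 4.** *There is an integrable function $g$ such that $\int q(x,\tau)\,\mu^h_u(dx)\le g(\tau)$ for every admissible $h$ and all $u,\tau\ge0$.*

*Proof.* Apply Lemma 3 in environment $h^*$ to both $x$ and $x'$. The time $T$ from $x'$ is stochastically at most the time $T$ from $x$ plus an independent copy of $Z$. Fact (B3), applied to the environment that equals $h$ before $u$ and $h^*$ afterwards, gives $\int P_x(T>v)\,\mu^h_u(dx)\le\zeta(v)$. So we can take
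$$g(\tau)=4\zeta(\tau/4)+2P(Z>\tau/4)+4P(\xi>\tau/2).\qquad\square$$

For a bounded complex sequence $e=(e_k)$, let $A(e)=\sum_ke_kA_k$. For $y\in c_0$, let $e_k(y)$ be the derivative of $a_k$ at $h^*$ in direction $y$, with $y_0=0$. The *linear response kernel* is
$$\mathcal K(\tau)y=\mathcal H\big(\pi A(e(y))P_\tau\big).$$
Lemma 4 gives $\sum_k\|\pi A_kP_\tau\|\le g(\tau)$. Thus $\mathcal K$ is a sum of rank-one kernels that converges absolutely in $L^1$. In particular, its Laplace transform $\hat{\mathcal K}(s)$ is a compact operator on $c_0$ for each $s\in\mathbb C_+$.

To compute with $\hat{\mathcal K}$, fix $e$ and define
$$\nu_s=\int_0^\infty \exp(-s\tau)\,\pi A(e)P_\tau\,d\tau .$$
This measure has total mass zero and is continuous in $s\in\mathbb C_+$. If $e=e(y)$, then $\mathcal H\nu_s=\hat{\mathcal K}(s)y$. For $\operatorname{Re}s>0$, Dynkin's formula gives
$$\nu_s\big((s-L)U\big)=\pi A(e)U\tag{3}$$
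for every bounded $U$ in the extended domain of $L$ with $LU$ bounded.

## 7 Examples revisited

We now show that the linearized dynamics have no neutral or growing mode.

### 7.1 JSQ(d) and JSQ(K,d) with LCFS servers

**Proposition 1.** *In the model of Section 4.1, if $s\in\mathbb C_+$ and $y\in c_0$ satisfy $y=\hat{\mathcal K}(s)y$, then $y=0$.*

*Proof.* Let $\beta_\ell(s)$ be the LST of the sojourn time of a job that arrives in position $\ell$, in environment $h^*$. Define
$$\eta_\ell=s+\lambda_\ell(1-\beta_{\ell+1}),\qquad z_\ell=\hat F_e(\eta_\ell),\qquad G_\ell=\frac{1-\beta_\ell}s .$$
A job in service in position $\ell$ is interrupted at rate $\lambda_\ell$, and each interruption has LST $\beta_{\ell+1}$. Hence $\beta_\ell=\hat F(\eta_\ell)$ and $z_\ell\eta_\ell=1-\beta_\ell$. These functions are continuous on $\mathbb C_+$, and $G_\ell(0)>0$. Moreover $\eta_\ell\in\mathbb C_+$. If $\eta_\ell=0$, then $\operatorname{Re}\beta_{\ell+1}=1$, so $\beta_{\ell+1}=1$ and $s=0$.

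*Step 1: one equation per position.* Let $e$ be arbitrary for now, let $\operatorname{Re}s>0$, and put $y=\mathcal H\nu_s$. Consider
$$U_\ell(x)=1-\exp\Big(-\sum_{j=\ell}^{n(x)}\eta_jx_j\Big).$$
This function is bounded and does not jump when a job completes. In a state with $n(x)=k\ge\ell$, the generator multiplies the exponential by $\eta_k+\lambda_k(\beta_{k+1}-1)=s$. It follows that
$$(s-L)U_\ell=s\,1[n\ge\ell]-\lambda_{\ell-1}(1-\beta_\ell)\,1[n=\ell-1].$$
Put $S_\ell=\pi A(e)U_\ell$. Then (3) reads
$$sy_\ell-\lambda_{\ell-1}(1-\beta_\ell)(y_{\ell-1}-y_\ell)=S_\ell .\tag{4}$$
Under $\pi$ the remaining sizes are independent with law $F_e$, so
$$S_\ell=\sum_{k\ge\ell-1}e_kp^*_k(1-\beta_{k+1})\prod_{j=\ell}^kz_j=e_{\ell-1}p^*_{\ell-1}(1-\beta_\ell)+z_\ell S_{\ell+1}.\tag{5}$$
Equation (4) for $\ell+1$ can be written as $S_{\ell+1}=sy_\ell-\eta_\ell(y_\ell-y_{\ell+1})$. Substituting this and (4) into (5) and dividing by $s$, we obtain
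$$(1-z_\ell)y_\ell=G_\ell\big(b_\ell-y_\ell+y_{\ell+1}\big),\qquad b_\ell=\lambda_{\ell-1}(y_{\ell-1}-y_\ell)+e_{\ell-1}p^*_{\ell-1}.\tag{6}$$
By continuity, (6) holds for all $s\in\mathbb C_+$.

Now suppose $y=\hat{\mathcal K}(s)y$ and take $e=e(y)$. Then $b_\ell$ is the derivative of $a_{\ell-1}(h)(h_{\ell-1}-h_\ell)$ at $h^*$ in direction $y$. By (2),
$$b_\ell=\theta_{\ell-1}y_{\ell-1}-\theta_\ell y_\ell,\qquad\theta_\ell=\lambda\phi'(h^*_\ell).$$
The numbers $\theta_\ell$ are positive and decrease to zero. With $J_\ell=y_{\ell+1}-\theta_\ell y_\ell$, equation (6) becomes
$$(1-z_\ell)y_\ell=G_\ell(J_\ell-J_{\ell-1}),\qquad\ell\ge1.\tag{7}$$
If $s=0$, then $z_\ell=1$ and $J_\ell$ is constant. Since $J_\ell\to0$ and $y_0=0$, we get $y=0$. Assume from now on that $s\ne0$.

*Step 2: positivity.* If $\beta_\ell\ne1$, then (7) says that $(J_\ell-J_{\ell-1})/s=\Theta(\eta_\ell)y_\ell$. If $\beta_\ell=1$, then $z_\ell=G_\ell=0$ and so $y_\ell=0$. Using Lemma 1 in the first case, we have in both cases
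$$\operatorname{Re}\frac{\bar y_\ell(J_\ell-J_{\ell-1})}s\ge\frac{|y_\ell|^2}2 .$$
Let $w_\ell=1/(\theta_1\cdots\theta_{\ell-1})$. Summation by parts gives
$$\sum_{\ell=1}^Mw_\ell\bar y_\ell(J_\ell-J_{\ell-1})=w_M\bar y_MJ_M-\sum_{\ell=1}^Mw_\ell|J_{\ell-1}|^2 .$$
Since $\operatorname{Re}(1/s)\ge0$, we conclude that
$$\frac12\sum_{\ell=1}^Mw_\ell|y_\ell|^2\le\frac{w_M|y_M||J_M|}{|s|}.\tag{8}$$

*Step 3: the boundary term.* Rewrite (7) as
$$\big(1-z_\ell+G_\ell(1+\theta_\ell)\big)y_\ell=G_\ell(\theta_{\ell-1}y_{\ell-1}+y_{\ell+1}).$$
As $\ell\to\infty$ we have $\eta_\ell\to s$. So $z_\ell$ and $G_\ell$ both tend to $\hat F_e(s)$, whose modulus is below one. Hence there is an $\alpha<1$ such that $|y_\ell|\le\alpha(\theta_{\ell-1}|y_{\ell-1}|+|y_{\ell+1}|)$ for large $\ell$.

With $Y_\ell=\sup_{k\ge\ell}|y_k|$, this gives $(1-\alpha)Y_\ell\le\theta_{\ell-1}Y_{\ell-1}$ for large $\ell$. Thus $Y_M\le B^M/w_M$ for some $B<\infty$, and
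$$w_MY_M^2\le B^{2M}\theta_1\cdots\theta_{M-1}\to0,$$
because $\theta_\ell\to0$. The right-hand side of (8) therefore tends to zero, and $y=0$. $\square$

For exponential job sizes $\Theta\equiv1$, and (7) is the linearization of the classical ODE. A general job size distribution enters only through the factors $\Theta(\eta_\ell)$.

### 7.2 Pull and push strategies with FCFS servers

In environment $h^*$, define
$$U_1(x)=E_x\int_0^Te^{-st}\,dt,\qquad U_2(x)=E_x\int_0^Te^{-st}\,\gamma\,1[n(X_t)\ge2]\,dt .$$
Thus $U_2$ is the expected discounted number of removals before the server becomes idle. Let $G_1$ and $G_2$ be the means of $U_1$ and $U_2$ when the server starts with one new job. Both are continuous on $\mathbb C_+$. Also $sG_1=1-\beta$, where $\beta$ is the LST of a busy period. Put
$$D(s)=1+\lambda G_1(s)-G_2(s).$$

**Lemma 5.** *On $\mathbb C_+$ we have $\operatorname{Re}D>0$ and $|D|\ge1/2$. Moreover, $\operatorname{Im}D(i\omega)<0$ for $\omega>0$.*

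*Proof.* We use an auxiliary FCFS queue with arrival rate $\lambda$ and negative arrivals [9] at rate $\gamma$. A negative arrival deletes the youngest job present, *even if that job is in service*. Let $\tilde\beta$ be the LST of its busy period. We first show that
$$D(s)=1+\lambda\,\frac{1-\tilde\beta(s)}s.\tag{9}$$

In both queues, the completions during a busy period occur at the points of a renewal process with distribution $F$. Condition on this process. Let $Q_\ell(t)$, $\ell\ge1$, be the probability that the busy period of the original queue is still in progress at time $t$ with $\ell$ jobs present. Between renewal points,
$$Q_1'=-\lambda Q_1+\gamma Q_2,\qquad Q_\ell'=\lambda Q_{\ell-1}-(\lambda+\gamma)Q_\ell+\gamma Q_{\ell+1}\quad(\ell\ge2).$$
At a renewal point, $Q_\ell$ is replaced by $Q_{\ell+1}$.

Define $\tilde Q_\ell=Q_\ell-(\gamma/\lambda)Q_{\ell+1}$, a differencing familiar from the duality theory of birth-death chains [6]. Then $\tilde Q(0)=(1,0,0,\dots)$. The sequence $\tilde Q$ obeys the same rule at renewal points and the same equations for $\ell\ge2$, while
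$$\tilde Q_1'=-(\lambda+\gamma)\tilde Q_1+\gamma\tilde Q_2 .$$
These are the forward equations for the busy period of the auxiliary queue. Its survival probability is therefore
$$\sum_{\ell\ge1}\tilde Q_\ell=\sum_{\ell\ge1}Q_\ell-\frac\gamma\lambda\sum_{\ell\ge2}Q_\ell .$$
Averaging over the renewal process and taking Laplace transforms gives (9). The auxiliary busy period has an absolutely continuous component, because its first event may be a negative arrival. So Lemma 2 gives $\operatorname{Im}D(i\omega)<0$.

Let $p(t)$ be the probability that the auxiliary queue, started empty, is empty at time $t$. We claim that $p$ is non-increasing. Draw job sizes on arrival, and give the same arrivals and negative arrivals to a queue started empty and a queue started in any other state. At all times, the jobs in the first queue form a final segment of the job list of the second, with remaining sizes that are no larger. Arrivals and FCFS service preserve this relation. A negative arrival does too, as it deletes the same job from both queues unless the first is empty. Hence the first queue is empty whenever the second is, and $p(t+u)\le p(t)$.

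By regeneration, the Laplace transform of $p$ is $1/(s+\lambda(1-\tilde\beta))=1/(sD)$. Thus
$$\frac1{D(s)}=1-\int_0^\infty e^{-st}\,d(1-p(t))$$
for $\operatorname{Re}s>0$, and on $\mathbb C_+$ by continuity. The measure $d(1-p)$ is positive with mass $1-1/D(0)<1$. So $\operatorname{Re}(1/D)>0$ and $|1/D|\le2$. $\square$

**Proposition 2.** *In the model of Section 4.2, if $s\in\mathbb C_+$ and $y\in c_0$ satisfy $y=\hat{\mathcal K}(s)y$, then $y=0$.*

*Proof. Step 1: the characteristic equation.* Let $n(x)\ge2$, and let $x'$ be $x$ with one waiting job removed. Run servers from $x$ and $x'$ with the same arrivals, removal attempts and successive service times. Their queue lengths differ by one until the time $T_1$ at which the first queue length drops to one. If this drop is a removal, the two servers merge. If it is a completion, the second server becomes idle and the first starts a single new job. Therefore
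$$\begin{aligned}U_1(x)-U_1(x')&=E_x[e^{-sT_1};\text{completion}]\,G_1,\\ U_2(x)-U_2(x')&=E_x[e^{-sT_1};\text{completion}]\,G_2+E_x[e^{-sT_1};\text{removal}].\end{aligned}$$
Let $\psi_1$ and $\psi_2$ be the integrals over $\{n\ge2\}$, with respect to $\pi$, of $E_x[e^{-sT_1};\text{completion}]$ and $E_x[e^{-sT_1};\text{removal}]$. Then $\psi_1+\psi_2=h^*_2\psi$, where $\psi$ is the LST of $T_1$ under $\pi(\cdot\mid n\ge2)$.

For $\operatorname{Re}s>0$ the functions $U_1$ and $U_2$ are bounded, and
$$\begin{aligned}(s-L)U_1&=1[n\ge1]-(\lambda+c)G_1\,1[n=0],\\(s-L)U_2&=\gamma\,1[n\ge2]-(\lambda+c)G_2\,1[n=0].\end{aligned}$$
Let $e=(e_1,e_2)$ be arbitrary and put $y=\mathcal H\nu_s$, so that $\nu_s(\emptyset)=-y_1$. Equation (3) gives
$$y_1=G_1v,\qquad\gamma y_2=G_2v-e_2\psi_2,\qquad\text{where }v=(1-\lambda)e_1-(\lambda+c)y_1-e_2\psi_1 .\tag{10}$$
These identities extend to $\mathbb C_+$ by continuity.

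Now suppose $y=\hat{\mathcal K}(s)y$ and take $e=e(y)=(ry_2,-ry_1)$. Then $(1-\lambda)e_1=\gamma y_2$. Since $c=rh^*_2$, (10) yields
$$\big(D+c\,\Psi\,(1-\beta)\big)v=0,\qquad\Psi(s)=\frac{1-\psi(s)}s .\tag{11}$$
If $v=0$, then (10) gives $y_1=y_2=0$, so $e=0$ and $y=0$. It remains to show that the factor multiplying $v$ in (11) has no zero in $\mathbb C_+$.

*Step 2: positivity.* For the stationary server, $P(T_1>t)$ is the probability that $n\ge2$ throughout $[0,t]$. By stationarity,
$$P(T_1>t)-P(T_1>t+u)=P\big(n\ge2\text{ on }[0,t]\text{, but not on all of }[-u,0]\big).$$
The right-hand side is non-increasing in $t$. So the tail of $T_1$ is convex, and given $n\ge2$ the variable $T_1$ has a non-increasing density. Its mean is finite by (B3), so $\Psi$ is bounded and continuous on $\mathbb C_+$.

For $\omega>0$, Lemmas 2 and 5 give
$$\arg\Psi(i\omega)\in[-\tfrac\pi2,0),\qquad\arg D(i\omega)\in(-\tfrac\pi2,0).$$
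Hence $\operatorname{Re}(\Psi/D)>0$ at $s=i\omega$. The same holds for $\omega<0$ by conjugation, and it clearly holds at $s=0$. The function $\Psi/D$ is bounded and continuous on $\mathbb C_+$ and analytic in its interior. By the Poisson formula, $\operatorname{Re}(\Psi/D)>0$ on all of $\mathbb C_+$.

In particular $\Psi\ne0$ and $\operatorname{Re}(D/\Psi)>0$. Since $\operatorname{Re}(1-\beta)\ge0$, the number $D/\Psi+c(1-\beta)$ has a positive real part and cannot vanish. $\square$

## 8 Proof of Theorem 1

We use the operator-valued Paley-Wiener theorem [15, Theorem 0.7]. It states that if $\mathcal K$ is an integrable function from $[0,\infty)$ to the bounded operators on a Banach space, and $I-\hat{\mathcal K}(s)$ is invertible for all $s\in\mathbb C_+$, then there is an integrable $\mathcal R$ with
$$\mathcal R=\mathcal K+\mathcal K*\mathcal R=\mathcal K+\mathcal R*\mathcal K .$$
In our case $\hat{\mathcal K}(s)$ is compact, so invertibility follows from Propositions 1 and 2.

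The next proposition concerns arbitrary environments. It bounds the distance to $h^*$ by the error in the mean field equation.

**Proposition 3.** *There exist $\varepsilon_1\in(0,\varepsilon_0]$ and an integrable function $\rho\ge0$ with the following property. Let $h$ be an environment and put $f(u)=h(u)-\mathcal H\mu^h_u$. If $|h-h^*|\le\varepsilon_1$ on $[0,t)$, then*
$$|h(t)-h^*|\le|f(t)|+(\rho*|f|)(t).$$

*Proof.* Write $y=h-h^*$ and suppose $|y|\le\varepsilon\le\varepsilon_0$ on $[0,t)$. Duhamel's formula reads
$$\mu^h_t-\pi=\int_0^t\mu^h_u\,A\big(a(h(u))-a(h^*)\big)P_{t-u}\,du .$$
By Lemma 4,
$$\|\mu^h_t-\pi\|\le C(g*|y|)(t)\le C\varepsilon .\tag{12}$$

We make two replacements in Duhamel's formula. Replacing $a(h(u))-a(h^*)$ by $e(y(u))$ changes the integrand by at most $C\varepsilon|y(u)|g(t-u)$. Replacing $\mu^h_u$ by $\pi$ then changes it by at most
$$C|y(u)|\int q(x,t-u)\,|\mu^h_u-\pi|(dx)\le C|y(u)|\min(\varepsilon,g(t-u)),$$
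where we used (12) and Lemma 4. Hence, on $[0,t]$,
$$y=\mathcal K*y+f+\Delta,\qquad|\Delta|\le g_\varepsilon*|y|,\qquad g_\varepsilon=C\varepsilon g+C\min(\varepsilon,g).$$
By dominated convergence, $\int g_\varepsilon\to0$ as $\varepsilon\to0$.

Solving the linear equation gives $y=f+\Delta+\mathcal R*(f+\Delta)$. With $R(u)$ the operator norm of $\mathcal R(u)$, we find
$$|y|\le|f|+R*|f|+k_\varepsilon*|y|,\qquad k_\varepsilon=g_\varepsilon+R*g_\varepsilon .$$
Choose $\varepsilon_1$ such that $k=k_{\varepsilon_1}$ has integral at most $1/2$. Iterating the inequality proves the claim with $\rho=R+\sum_{j\ge1}(k^{*j}+k^{*j}*R)$. $\square$

*Proof of Theorem 1.* Along a mean field trajectory we have $f(t)=\mathcal H((\mu_0-\pi)P^h_{0,t})$, so $|f|\le\|\mu_0-\pi\|$. Choose $\varepsilon$ with $(1+\int\rho)\varepsilon<\varepsilon_1$, and let $t_1=\inf\{t:|h(t)-h^*|>\varepsilon_1\}$.

If $t_1$ were finite, right-continuity would give $|h(t_1)-h^*|\ge\varepsilon_1$, contradicting Proposition 3. Thus $h$ is admissible and $|h-h^*|\le(1+\int\rho)\|\mu_0-\pi\|$. By (12),
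$$\|\mu_t-\pi\|\le\|(\mu_0-\pi)P^h_{0,t}\|+C(g*|h-h^*|)(t),$$
which proves the first claim.

The first term on the right tends to zero by Lemma 3, (B2) and dominated convergence. Hence $f(t)\to0$. Proposition 3 then gives $h(t)\to h^*$, so the second term tends to zero as well. $\square$

*Proof of Corollary 1.* Fix a load $\lambda'\in[0,\lambda]$. For all loads near $\lambda'$ we can use the same $\varepsilon_0$, the same $\Lambda$ and the same dominating tree, after enlarging its rates slightly. We can then also use the same $\xi$ and $g$.

The transition rates at the fixed point are continuous in the load. By Lemma 3 and coupling over bounded time intervals, $\pi$ is continuous in the load in total variation. By dominated convergence, $\mathcal K$ is continuous in the load in $L^1$, and therefore so is $\mathcal R$. This includes $\lambda'=0$, where $\hat{\mathcal K}(s)$ is zero in Section 4.1 and nilpotent in Section 4.2.

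By compactness, one value of $\varepsilon$ in Theorem 1 serves all loads in $[0,\lambda]$. Choose finitely many increasing loads from $0$ to $\lambda$ whose consecutive fixed points are within $\varepsilon/2$ of each other. The first of these fixed points is $\delta_\emptyset$. Move to the next load once the trajectory is within $\varepsilon/2$ of the current fixed point. $\square$

## 9 Proof of Theorem 2

Let $\mu^N_t$ be the empirical measure of the server states and let $h^N(t)=\mathcal H\mu^N_t$. Each server in the finite system makes jumps of type $k$ at rate exactly $a_k(h^N(t))$. We need an exponential version of convergence over finite time scales.

**Lemma 6.** *Fix $t_0,M,\delta>0$. There is a $\kappa_0>0$ such that the following holds for all large $N$. Let the initial states be independent, possibly deterministic, and let $\mu$ be the average of their laws. If $\mu(n>M)\le\delta$, and $\tilde h$ is the environment of the mean field trajectory starting in $\mu$, then*
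$$P\Big(\sup_{t\le2t_0}|h^N(t)-\tilde h(t)|>10\delta\Big)\le e^{-\kappa_0N}.$$

*Proof.* See Appendix A. $\square$

We apply Proposition 3 to each sample path $h=h^N$. Let $f$ be the corresponding error, and let $t_1=\inf\{t:|h^N(t)-h^*|>\varepsilon_1\}$. We call an event *negligible* if its probability is exponentially small in $N$, uniformly in the time $u$ that appears in it.

*Step 1: tightness.* Until time $t_1$, the system can be constructed by pruning independent trees attached to a Poisson process of rate $\Lambda N$, together with independent forests attached to the initial states. A tree that arrives at time $v$ can produce a state with $m(x)>M$ at time $u$ only if its weight exceeds $\max(M,u-v)$.

So if $u\le t_1$, the number of servers with $m(X_i^N(u))>M$ is bounded by the sum of two variables. One is Poisson with mean $\Lambda NE[Z;Z>M]$. The other is binomial with $N$ trials and success probability $\int P(Z_x>M)\mu_0(dx)$. Hence for every $\delta>0$ there is an $M$ such that
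$$\{u\le t_1,\ \mu^N_u(m>M)>\delta\}\quad\text{is negligible.}\tag{13}$$

*Step 2: the error is small.* Fix $\varepsilon'>0$. By (13), Lemma 3, (B2) and (B3), there is a $t_0$ such that, outside a negligible event,
$$\|\mu^N_uP^h_{u,t}-\mu^h_t\|\le\varepsilon'/2\qquad\text{whenever }u+t_0\le t\le t_1 .$$
Indeed, both measures are close to $\delta_\emptyset P^h_{u,t}$.

Next apply Lemma 6 from time $u$, using (13) with a small $\delta$. Outside a negligible event, $h$ stays within $10\delta$ of $\tilde h(t)=\mathcal H(\mu^N_uP^{\tilde h}_{u,t})$ on $[u,u+2t_0]$. By (1),
$$|h(t)-\mathcal H(\mu^N_uP^h_{u,t})|\le10\delta(1+2Ct_0)$$
on this interval. Choosing $\delta$ small enough, we conclude that outside a negligible event
$$|f(t)|\le\varepsilon'\qquad\text{for all }t\in[u+t_0,u+2t_0]\text{ with }t\le t_1 .\tag{14}$$
On $[0,t_0]$, Lemma 6 with $\mu=\mu_0$ and (1) give $|f|\le\varepsilon'+\|\mu_0-\pi\|$ outside a negligible event.

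*Step 3: the exit time.* Take $\varepsilon=\varepsilon'$ with $2\varepsilon(1+\int\rho)<\varepsilon_1$, and apply (14) for $u=0,t_0,2t_0,\dots$. A union bound gives a $\kappa>0$ such that, for large $N$ and with probability at least $1-e^{-\kappa N}$, we have $|f(t)|\le2\varepsilon$ for all $t\le\min(t_1,e^{\kappa N})$. On this event, Proposition 3 and right-continuity force $t_1>e^{\kappa N}$.

The choices above depend on $\mu_0$ only through finitely many tail bounds of the form $\int P(Z_x>M)\mu_0(dx)\le\delta/4$. We choose the constants so that $\pi$ satisfies these bounds strictly. After reducing the allowed distance $\|\mu_0-\pi\|$, the same $\kappa$ then serves every allowed $\mu_0$.

*Step 4: independence.* Since $\varepsilon'$ in (14) is arbitrary, $E[|f(t)|;t<t_1]\to0$ as $N,t\to\infty$. By Proposition 3 and Step 3, $E|h^N(t)-h^*|\to0$ uniformly for $t\in[t_N-\tau,t_N]$, for each fixed $\tau$.

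On this interval we couple servers $1,\dots,k$ with servers that start in the same states and evolve independently in environment $h^*$. The coupling fails with probability at most
$$Ck\int_{t_N-\tau}^{t_N}E|h^N(t)-h^*|\,dt+Ck^2\tau/N\to0 ,$$
where the last term accounts for transfers between two of the $k$ servers. By (13), Step 3 and exchangeability, the variables $m(X^N_i(t_N-\tau))$ are tight. By Lemma 3, (B2) and (B3), the joint law of the coupled servers at time $t_N$ is therefore arbitrarily close to $\pi^{\otimes k}$ once $\tau$ and then $N$ are large. This proves Theorem 2. $\square$

## 10 Conclusions

We proved local attraction at every load below one, and for every job size distribution with finite variance, for the pull and push strategies under FCFS and for JSQ(d) and batch sampling under LCFS. Neither a decreasing hazard rate nor monotonicity of the mean field dynamics is needed. In particular, no choice of finite-variance job sizes makes the fixed point of these models unstable.

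Global attraction remains open, as our arguments do not exclude a second attractor far from the fixed point. The finite variance assumption enters through the integrability of $\zeta$ and may not be necessary. The argument for JSQ(d) depends on the LCFS recursion (5) and says nothing about FCFS or processor sharing servers.

## References

[1] P. Agarwal and K. Ramanan. Invariant states of hydrodynamic limits of randomized load balancing networks. arXiv:2008.08510, 2020.

[2] R. Aghajani and K. Ramanan. The hydrodynamic limit of a randomized load balancing network. *Ann. Appl. Probab.* 29, 2019.

[3] M. Bramson, Y. Lu and B. Prabhakar. Randomized load balancing with general service time distributions. *ACM SIGMETRICS*, 2010.

[4] M. Bramson, Y. Lu and B. Prabhakar. Asymptotic independence of queues under randomized load balancing. *Queueing Systems* 71, 2012.

[5] C. A. Desoer and M. Vidyasagar. *Feedback Systems: Input-Output Properties*. Academic Press, 1975.

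[6] P. Diaconis and J. A. Fill. Strong stationary times via a new form of duality. *Ann. Probab.* 18, 1990.

[7] M. C. Fittipaldi, M. Jonckheere and S. I. Lopez. Convergence properties of many parallel servers under power-of-D load balancing. arXiv:1809.05373, 2018.

[8] S. Foss and A. L. Stolyar. Large-scale Join-Idle-Queue system with general service times. *J. Appl. Probab.* 54, 2017.

[9] E. Gelenbe, P. Glynn and K. Sigman. Queues with negative arrivals. *J. Appl. Probab.* 28, 1991.

[10] C. Graham and S. Méléard. Stochastic particle approximations for generalized Boltzmann models and convergence estimates. *Ann. Probab.* 25, 1997.

[11] F. P. Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.

[12] G. Kielanski and B. Van Houdt. On the asymptotic insensitivity of the supermarket model in processor sharing systems. *Proc. ACM Meas. Anal. Comput. Syst.* 5, 2021.

[13] W. Minnebo and B. Van Houdt. A fair comparison of pull and push strategies in large distributed networks. *IEEE/ACM Trans. Netw.* 22, 2014.

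[14] M. Mitzenmacher. The power of two choices in randomized load balancing. *IEEE Trans. Parallel Distrib. Syst.* 12, 2001.

[15] J. Prüss. *Evolutionary Integral Equations and Applications*. Birkhäuser, 1993.

[16] S. Shneer and A. L. Stolyar. Large-scale parallel server system with multi-component jobs. *Queueing Systems* 98, 2021.

[17] A. L. Stolyar and E. Yudovina. Systems with large flexible server pools: Instability of "natural" load balancing. *Ann. Appl. Probab.* 23, 2013.

[18] M. van der Boor, S. C. Borst, J. S. H. van Leeuwaarden and D. Mukherjee. Scalable load balancing in networked systems: A survey of recent advances. *SIAM Review* 64, 2022.

[19] B. Van Houdt. Global attraction of ODE-based mean field models with hyperexponential job sizes. arXiv:1811.05239, 2018.

[20] B. Van Houdt. Randomized work stealing versus sharing in large-scale systems with non-exponential job sizes. arXiv:1810.13186, 2018.

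[21] N. D. Vvedenskaya, R. L. Dobrushin and F. I. Karpelevich. Queueing system with selection of the shortest of two queues: an asymptotic approach. *Probl. Inf. Transm.* 32, 1996.

## A Proof of Lemma 6

The system on $[0,2t_0]$ is a function of two kinds of independent input. The first is a Poisson process of events, with rate proportional to $N$. Each event names a bounded number of independent uniform servers and carries a mark for breaking ties. The second consists of the initial state and a sequence of job sizes for each server.

Fix a measurable set $\mathcal E$ of paths of one server. We first show that the fraction of servers whose path lies in $\mathcal E$ is within $\delta$ of the mean field probability of $\mathcal E$, except with exponentially small probability. The bound is uniform in $\mathcal E$ and in the initial laws.

*The mean.* We use the interaction graph construction of [10]. The path of server $i$ is determined by its backward cluster. This consists of the events naming $i$, the earlier events naming a server in one of those events, and so on. The cluster is dominated by a branching process with bounded rates and offspring, run for time $2t_0$.

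For a uniformly chosen $i$, the cluster can be coupled with a tree whose initial states are independent with law $\mu$, with failure probability $O(1/N)$. On this tree, the root follows the mean field dynamics. So the expected fraction is within $O(1/N)$ of the mean field probability.

*Concentration.* Join two servers if some event names both. Call $i$ *good* if its backward cluster lies within distance $B$ of $i$, and every server within distance $B+1$ of $i$ is named by at most $B'$ events. Choose $B$ and then $B'$, independently of $N$, so that a server is good with probability at least $1-\delta/4$.

Consider the number of good servers whose path lies in $\mathcal E$. Adding or deleting one event, or changing the input of one server, changes this number by at most a constant. Indeed, a server whose contribution changes is good before or after the change. It is therefore joined to one of the affected servers by a path of length at most $B+1$ along servers named by at most $B'$ events.

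McDiarmid's inequality, applied given the number of events, and the Poisson tail bound now show that deviations of $\delta N/4$ from the mean are exponentially unlikely. Applying this to $\mathcal E$ and to its complement proves the claim.

*Uniformity in time and level.* Choose $M'$ so that, with probability at least $1-2\delta$, the mean field server starts with at most $M$ jobs and receives at most $M'$ jobs. On this event its queue length is at most $M+M'$ and changes at most $M+2M'$ times. Hence there is a grid $0=u_0<\dots<u_J=2t_0$, with $J$ bounded in terms of $M$, $M'$ and $\delta$, such that the queue length changes in each open interval $(u_j,u_{j+1})$ with probability at most $3\delta$.

Apply the claim to the sets $\{n(X(u_j))\ge\ell\}$ with $\ell\le M+M'+1$, and to the sets of paths whose queue length changes in $(u_j,u_{j+1})$. At the grid points we get $|h^N-\tilde h|\le3\delta$, using monotonicity in $\ell$ for the higher levels. Between grid points, $h^N$ moves by at most $4\delta$ and $\tilde h$ by at most $3\delta$. The total error is at most $10\delta$. $\square$
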